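\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vO}{\mathbf{O}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\alg}{\textsf{CascadeHybrid}}
\DeclareMathOperator{\tr}{tr}

\title{Cascading Hybrid Bandits:\\ A Short Regret Proof from the Steps without a Click}
\author{Claude}
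\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cascading hybrid bandits model online learning to rank for users who value both the relevance of an item and the new topics it brings.
Li, Feng and de Rijke proposed the algorithm \alg{} for this problem and stated a bound of $\tilde O((m+d)\sqrt{Kn})$ on its scaled regret, for $m+d$ features, $K$ positions and $n$ steps.
We give a short, self-contained proof of their bound, with the same algorithm, exploration parameter and constants.
The proof follows one outcome of each step, namely that the user clicks nothing.
The regret of a step is at most the probability of this outcome times a confidence term.
On this outcome the learner observes the whole list, so the probability cancels.
The argument needs no examination probabilities, no decomposition of the reward by position and no approximation oracle.
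It also shows that the scaling factor can be taken to exceed $0.468$ for every $K$.
\end{abstract}

\section{Introduction}

A recommender system that learns from clicks must cope with users who stop reading early and who tire of similar items.
Cascading bandits~\cite{kveton,zong} capture the first effect, and submodular bandits~\cite{yue} capture the second.
Hiranandani et al.~\cite{hira} combined the two.
Li, Feng and de Rijke~\cite{source} added a relevance term, which gives the \emph{cascade hybrid bandits} (CHB) problem, and proposed \alg{} to solve it.

A regret analysis of this algorithm meets three difficulties:
(1)~the reward depends on the order of the items, so it is not a submodular set function;
(2)~only a random prefix of the list is observed; and
(3)~all $K$ items are chosen before the statistics are updated, so their confidence widths can be large together.
The analysis in~\cite{source} treats these separately and imports a result for each.

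We handle all three with one inequality.
Let $N$ be the probability that the displayed list receives no click, and let $W$ be the sum of the lengths of its $K$ confidence intervals.
When the intervals are valid, we show that
\[
\text{scaled regret of the step}\;\le\;N\,(1-e^{-W}).
\]
The inequality comes from comparing no-click probabilities with exponentials of sums, and sums of attraction probabilities do not depend on the order.
The factor $N$ lets us count only the steps in which the whole list is observed.
The factor $1-e^{-W}$ caps the cost of large widths.

This paper makes two contributions:
\begin{enumerate}
\item We prove the main theorem of~\cite{source} from first principles. The greedy guarantee and the confidence bound are proved along the way. The only probabilistic tools quoted are Hoeffding's lemma and Markov's inequality.
\item We observe that the same proof gives a scaling factor above $0.468$, whereas the original factor can be as small as $(1-1/e)/K$.
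\end{enumerate}

Section~\ref{sec:background} recalls the click and coverage models, and Section~\ref{sec:algorithm} describes the problem and the algorithm.
Section~\ref{sec:analysis} states and proves the theorem.
Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

The item set is $\cD=[L]=\{1,\dots,L\}$.
A ranked list $\cR=(a_1,\dots,a_K)$ consists of $K\le L$ distinct items, and $\cS_k=\{a_1,\dots,a_k\}$ is the set of its top $k$ items, with $\cS_0=\emptyset$.
For a positive definite matrix $\vA$ we write $\|\vv\|_{\vA}=\sqrt{\vv^T\vA\vv}$.
Logarithms are natural.

\subsection{Cascade model}

In the cascade model~\cite{craswell}, position $k$ attracts the user with some probability $p_k$, independently of the other positions and of the past.
The user examines the positions in order and leaves after clicking the first attractive one.
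Each examined position yields a label $y$, which is $1$ for a click and $0$ otherwise.
The expected reward of the list is the probability of a click,
\[
r(\cR)=1-\prod_{k=1}^K(1-p_k).
\]
If there is no click, all $K$ positions have been examined.

\subsection{Submodular coverage model}

Each item $a$ has a topic vector $\vx_a\in[0,1]^d$.
A set $\cS$ covers topic $j$ to the extent $g_j(\cS)=1-\prod_{a\in\cS}(1-\vx_a(j))$.
Each $g_j$ is monotone and submodular: the gain from adding an item is nonnegative and does not increase as $\cS$ grows.
We write $g=(g_1,\dots,g_d)^T$ and $\Delta(a\mid\cS)=g(\cS\cup\{a\})-g(\cS)\in[0,1]^d$.

\section{Algorithm}
\label{sec:algorithm}

The problem and the algorithm in this section are those of~\cite{source}.

\subsection{Problem formulation}

Each item also has a relevance vector $\vz_a\in\mathbb{R}^m$, and the user has an unknown preference vector $\vw^*=[\vtheta^{*T},\vbeta^{*T}]^T\in\mathbb{R}^{d+m}$.
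An item $a$ placed below the items of $\cS$ has feature vector and attraction probability
\[
\vphi(a\mid\cS)=[\Delta(a\mid\cS)^T,\vz_a^T]^T,
\qquad
\alpha(a\mid\cS)=\vphi(a\mid\cS)^T\vw^*.
\]
Thus $p_k=\alpha(a_k\mid\cS_{k-1})$.
The attraction probabilities are the marginal gains of the set function
\[
F(\cS)=g(\cS)^T\vtheta^*+\sum_{a\in\cS}\vz_a^T\vbeta^*,
\]
so that $p_1+\dots+p_k=F(\cS_k)$.
As in~\cite{source}, the model requires that $\alpha(a\mid\cS)\in[0,1]$ for all $a\notin\cS$, and that the topic term be submodular, as it is for nonnegative topic preferences.
Hence $F$ is monotone and submodular.

We normalize the features by
\begin{equation}
\label{eq:norm}
\|\vphi(a\mid\cS)\|_2^2\le m+d.
\end{equation}
The theorem in~\cite{source} is printed without a normalization, but its proof uses the determinant--trace inequality in the form valid for $\|\vphi\|_2\le1$.
Condition~\eqref{eq:norm} is weaker than that.
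It holds whenever $\|\vz_a\|_2^2\le m$, so it also covers the unit relevance vectors used in~\cite{source} together with arbitrary topic vectors.

\subsection{Competing with a greedy benchmark}

Let $\cR^*$ maximize $r$, and let $\amax=\max_a\alpha(a\mid\emptyset)$.
By submodularity, no attraction probability exceeds $\amax$.
A learner that displays $\cR_1,\dots,\cR_n$ is measured by its $\eta$-scaled regret
\[
R_\eta(n)=\sum_{t=1}^n\E\bigl[\eta\,r(\cR^*)-r(\cR_t)\bigr],
\qquad
\eta=\Bigl(1-\frac1e\Bigr)\max\Bigl\{\frac1K,\;1-\frac{K-1}{2}\amax\Bigr\}.
\]
Here $\eta$ is the approximation ratio that Hiranandani et al.~\cite{hira} obtained for greedy ranking with known preferences.
We do not use their result.

\subsection{\alg}

The algorithm has one parameter, $\gamma>0$.
At step $t$ it computes
\[
\vO_t=\vI+\sum\vphi\vphi^T,
\qquad
\hat\vw_t=\vO_t^{-1}\sum y\,\vphi,
\]
where the sums run over the features and labels of all positions examined before step $t$.
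For $k=1,\dots,K$ in turn, it then places at position $k$ an item $a\notin\cS_{k-1}$ that maximizes the upper confidence bound (UCB)
\[
\mu_t(a\mid\cS_{k-1})=\vphi(a\mid\cS_{k-1})^T\hat\vw_t+\gamma\,\|\vphi(a\mid\cS_{k-1})\|_{\vO_t^{-1}}.
\]
The pseudocode in~\cite{source} computes these quantities by block inversion of $\vO_t$, and the analysis there also passes to the form above.

\section{Analysis}
\label{sec:analysis}

\subsection{Performance guarantee}

\begin{theorem}[Theorem 1 of~\cite{source}]
\label{thm:main}
Let $\|\vw^*\|_2\le1$ and
\[
\gamma\ge\sqrt{(m+d)\log\Bigl(1+\frac{nK}{m+d}\Bigr)+2\log n}+\|\vw^*\|_2.
\]
Then \alg{} satisfies
\[
R_\eta(n)\le2\gamma\sqrt{2nK(m+d)\log\Bigl(1+\frac{nK}{m+d}\Bigr)}+1.
\]
\end{theorem}

For the smallest admissible $\gamma$, this is $\tilde O((m+d)\sqrt{Kn})$, where $\tilde O$ hides logarithmic factors.

\subsection{Proof of Theorem~\ref{thm:main}}

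The first lemma is deterministic.
It asks only that the score at each position dominate the attraction probabilities available there.
It begins with the greedy recursion of Nemhauser et al.~\cite{nwf}.

\begin{lemma}
\label{lem:greedy}
Let $(a_1,\dots,a_K)$ be any list, and suppose that $\mu_k\ge\alpha(a\mid\cS_{k-1})$ for all $k\in[K]$ and all $a\notin\cS_{k-1}$.
Then $e^{-(\mu_1+\dots+\mu_K)}\le1-\eta\,r(\cR^*)$.
\end{lemma}

\begin{proof}
Let $p_1^*,\dots,p_K^*$ be the attraction probabilities along $\cR^*$.
Their sum $F^*$ is the value of $F$ on the items of $\cR^*$.
Put $U_k=\mu_1+\dots+\mu_k$, so that $F(\cS_k)\le U_k$.
Adding the items of $\cR^*$ to $\cS_{k-1}$ raises $F$ by at most $\mu_k$ each, so
\[
F^*\le F(\cS_{k-1})+K\mu_k\le U_{k-1}+K\mu_k.
\]
This says that $F^*-U_k\le(1-1/K)(F^*-U_{k-1})$.
Hence $U_K\ge bF^*$, where $b=1-(1-1/K)^K\in[1-1/e,\,1]$.

Next,
\begin{equation}
\label{eq:scalar}
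1-e^{-bp}\ge\eta p\qquad\text{for }0\le p\le\amax.
\end{equation}
For $K=1$ we have $b=1$ and $\eta=1-1/e$, and this is concavity on $[0,1]$.
For $K\ge2$ both terms of the maximum in $\eta$ are at most $1-\amax/2$, so $1-e^{-bp}\ge bp(1-p/2)\ge\eta p$.
Therefore
\[
e^{-U_K}\le\prod_{k=1}^K e^{-bp_k^*}\le\prod_{k=1}^K(1-\eta p_k^*)\le1-\eta\,r(\cR^*).
\]
To see the last inequality, mark each attractive item of $\cR^*$ independently with probability $\eta$.
The last product is the probability that nothing is marked, while with probability $\eta\,r(\cR^*)$ there is a first attractive item and it is marked.
\end{proof}

The second lemma is the standard confidence bound of Abbasi-Yadkori et al.~\cite{abbasi}.
We need it only at a fixed time, and we include their argument for that case.

\begin{lemma}
\label{lem:confidence}
For each $t\in[n]$, with probability at least $1-1/n$,
\[
\|\hat\vw_t-\vw^*\|_{\vO_t}\le\tfrac12\sqrt{\log\det\vO_t+2\log n}+\|\vw^*\|_2.
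\]
\end{lemma}

\begin{proof}
Let $\vxi=\sum(y-\vphi^T\vw^*)\vphi$, summed over the positions examined before step $t$.
Then $\vO_t(\hat\vw_t-\vw^*)=\vxi-\vw^*$ and $\vO_t\succeq\vI$, so the left side is at most $\|\vxi\|_{\vO_t^{-1}}+\|\vw^*\|_2$.

Fix a vector $\vv$ and go through the $K(t-1)$ displayed positions in chronological order.
The past determines the feature $\vphi$ of a position and whether it is examined.
Give an examined position the factor $\exp\bigl(2(y-\vphi^T\vw^*)\vv^T\vphi-\frac12(\vv^T\vphi)^2\bigr)$, and any other position the factor $1$.
Hoeffding's lemma~\cite{hoeffding} states that $\E e^{s(y-\E y)}\le e^{s^2/8}$ for $y\in[0,1]$ and real $s$, so each factor has conditional mean at most $1$.
Multiplying the factors gives
\[
\E\exp\bigl(2\vv^T\vxi-\tfrac12\vv^T(\vO_t-\vI)\vv\bigr)\le1.
\]
Averaging over a standard Gaussian $\vv$ and completing the square gives
\[
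\E\exp\bigl(2\|\vxi\|_{\vO_t^{-1}}^2-\tfrac12\log\det\vO_t\bigr)\le1.
\]
By Markov's inequality, the exponent exceeds $\log n$ with probability at most $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $q=m+d$, $G=q\log(1+nK/q)$ and $\lambda=2\gamma\sqrt K$.
We must show that $R_\eta(n)\le\lambda\sqrt{2nG}+1$.

If $nK<q^2$, then $G\ge q\log(1+\sqrt{nK}/q)\ge\sqrt{nK}\log2$.
Since $\gamma\ge\sqrt G$, the bound then exceeds $n$ and is trivial.
So assume $nK\ge q^2$, which gives $G\ge\log2$ and $\lambda\ge1$.
By the AM--GM inequality for eigenvalues and~\eqref{eq:norm}, for all $t\le n+1$,
\begin{equation}
\label{eq:det}
\log\det\vO_t\le q\log(\tr\vO_t/q)\le q\log(1+nK)\le2G.
\end{equation}
By Lemma~\ref{lem:confidence}, the event $\cE_t=\{\|\hat\vw_t-\vw^*\|_{\vO_t}\le\gamma\}$ therefore fails with probability at most $1/n$.

\medskip\noindent\emph{The regret of one step.}
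Condition on the history $\cH_t$ up to the display of $\cR_t$, and suppose that $\cE_t$ holds.
Let $\vphi_k$, $p_k$ and $\mu_k$ be the feature, attraction probability and UCB of the item at position $k$, and put
\[
N=\prod_{k=1}^K(1-p_k)=1-r(\cR_t),
\qquad
\sigma^2=\sum_{k=1}^K\|\vphi_k\|_{\vO_t^{-1}}^2.
\]
By Cauchy--Schwarz, every UCB exceeds the corresponding attraction probability by an amount in $[0,\,2\gamma\|\vphi\|_{\vO_t^{-1}}]$.
The algorithm picks the largest UCB, so the $\mu_k$ satisfy the hypothesis of Lemma~\ref{lem:greedy}.
Moreover $\sum_k\mu_k\le\sum_kp_k+\lambda\sigma$, again by Cauchy--Schwarz.
Using $e^{-p}\ge1-p$, we obtain
\[
1-\eta\,r(\cR^*)\ge e^{-\sum_kp_k}\,e^{-\lambda\sigma}\ge Ne^{-\lambda\sigma},
\]
and hence
\begin{equation}
\label{eq:key}
\eta\,r(\cR^*)-r(\cR_t)\le N(1-e^{-\lambda\sigma})\le\lambda N\sqrt{\log(1+\sigma^2)}.
\end{equation}
The last step is the inequality $(1-e^{-\lambda\sigma})^2\le\lambda^2\log(1+\sigma^2)$.
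Both sides vanish at $\sigma=0$, and since $\lambda\ge1$ and $e^\sigma\ge1+\sigma^2$, their derivatives satisfy
$2\lambda e^{-\lambda\sigma}(1-e^{-\lambda\sigma})\le2\lambda^2\sigma e^{-\sigma}\le2\lambda^2\sigma/(1+\sigma^2)$.

\medskip\noindent\emph{Steps without a click.}
Let $\ell_t=\log\det\vO_{t+1}-\log\det\vO_t\ge0$.
With conditional probability $N$ there is no click, and then all $K$ features enter $\vO_{t+1}$.
In that case, with $\vA=\vO_t^{-1/2}\bigl(\sum_k\vphi_k\vphi_k^T\bigr)\vO_t^{-1/2}\succeq0$,
\[
\ell_t=\log\det(\vI+\vA)\ge\log(1+\tr\vA)=\log(1+\sigma^2).
\]
So the right side of~\eqref{eq:key} is at most $\lambda\,\E[\sqrt{\ell_t}\mid\cH_t]$.
When $\cE_t$ fails, the regret of the step is at most $1$.
Summing over $t$, and applying Cauchy--Schwarz and~\eqref{eq:det},
\[
R_\eta(n)\le\lambda\,\E\sum_{t=1}^n\sqrt{\ell_t}+1
\le\lambda\,\E\sqrt{n\log\det\vO_{n+1}}+1
\le\lambda\sqrt{2nG}+1.\qedhere
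\]
\end{proof}

\paragraph{A better scaling factor.}
The proof uses only two properties of $\eta$: that $\eta\in[0,1]$, and~\eqref{eq:scalar}.
For $\amax>0$, concavity shows that the largest number satisfying~\eqref{eq:scalar} is
\[
\bar\eta=\frac{1-e^{-b\amax}}{\amax},
\qquad\text{and}\qquad
1\ge\bar\eta\ge1-e^{-(1-1/e)}>0.468.
\]
So Theorem~\ref{thm:main} holds with $\bar\eta\ge\eta$ in place of $\eta$.
In contrast, $\eta=(1-1/e)/K$ as soon as $\amax\ge2/K$.
For the greedy list with known preferences, Lemma~\ref{lem:greedy} applies with $\mu_k=p_k$ and recovers the guarantee of~\cite{hira}, also with the factor $\bar\eta$.

\section{Related Work}
\label{sec:related}

We restrict attention to regret proofs for cascading and combinatorial bandits with features.

The closest proof is that of Li, Feng and de Rijke~\cite{source}, which follows Zong et al.~\cite{zong} and Hiranandani et al.~\cite{hira}.
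It defines clipped upper and lower confidence bounds on all lists and applies the greedy guarantee of~\cite{hira} to the upper ones.
It then splits a difference of two products by position, using a lemma of~\cite{zong}, and converts the resulting weights into examination events.
Finally it sums the widths with a lemma of~\cite{yue}, and it quotes concentration from~\cite{hira}.
Our proof has no confidence bounds on lists, no split by position and no examination weights, and it quotes none of these four results.

It also avoids two steps of that proof which need further justification.
First, the guarantee of~\cite{hira} concerns gains of a submodular function that are bounded by $\amax$, and UCBs need not have either property.
Second, the sum of the squared widths over all displayed positions is bounded there by $2\log\det\vO_{n+1}$.
This fails for $n=1$ and $K\ge3$ items sharing a unit feature vector, where the sum is $K$ and the bound is at most $2\log(1+K)$.
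Takemura et al.~\cite{takemura} discuss the same obstruction for semi-bandits.
They separate the items with large widths, at the cost of an additive term.

Other analyses obtain a $\sqrt K$ dependence for linear cascading bandits by tracking the examined items.
Li and Zhang~\cite{lizhang} do so with a regularizer of size at least $K$.
Liu et al.~\cite{liu} use a smoothness condition weighted by triggering probabilities, and they assume an approximation oracle.
Vial et al.~\cite{vial} and Liu et al.~\cite{liu} improve the dependence on $K$ with variance-aware algorithms.
These results concern different algorithms and attraction probabilities that do not depend on the higher items, so they do not give Theorem~\ref{thm:main}.

The idea of counting only fully observed lists is due to earlier work.
Li, Wang, Zhang and Chen~\cite{c3} use it and pay a factor $1/p^*$, where $p^*$ is the least probability that a whole list is observed; see also~\cite{combcascade}.
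What we add is inequality~\eqref{eq:key}, in which the regret itself carries the factor $N$, so that nothing is lost.
To our knowledge, this cancellation and the exponential comparison in Lemma~\ref{lem:greedy} have not been used for this problem before.

The remaining ingredients are known.
The greedy recursion is from~\cite{nwf}, and Yue and Guestrin~\cite{yue} combined it with confidence bounds.
Lemma~\ref{lem:confidence} is the method of mixtures~\cite{pena,abbasi}.
The use of $\det(\vI+\vA)\ge1+\tr\vA$ for a batch of features comes from Qin et al.~\cite{qin}, as corrected by Oetomo et al.~\cite{oetomo}.

\section{Conclusion}
\label{sec:conclusion}

In cascading hybrid bandits, a list can have large regret only if it is likely to receive no click, and a list that receives no click is observed in full.
Inequality~\eqref{eq:key} makes this quantitative and reduces the regret bound of \alg{} to one telescoping sum of log-determinants.
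It would be interesting to know whether the same reduction shortens the analyses of variance-aware algorithms or of Thompson sampling in the cascade model.

\end{document}
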